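\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fr}{\mathrm F}
\def\ER{Erd\H{o}s-R\'enyi\ }

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem{question}[thm]{Question}
\numberwithin{equation}{section}

\title{Limits of Algorithmic Contiguity via Critical Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
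Algorithmic contiguity was introduced in \cite{Li25} to give evidence of hardness for correlated random graphs. It is obtained by applying the low-degree conjecture to a problem in which one planted sample is hidden among many null samples. We show that this step can fail for the sparse stochastic block model itself. Hide one block model at the Kesten-Stigum threshold, with large constant degree, among a suitable polynomial number of Erd\H{o}s-R\'enyi graphs. Then the low-degree advantage is $1+o(1)$ up to degree $n^{\beta}$, where $\beta<1/6$ is arbitrary, and yet a polynomial-time algorithm achieves strong detection. The same model violates the extended low-degree conjecture of \cite{DHSS25} by a polynomial factor.

We also determine how close to the threshold the step remains valid. For two communities at distance $n^{-\gamma}$ below the threshold, with $\gamma<1/3$, the degree-$n^\beta$ prediction is correct for every number of samples if $\gamma<2\beta$, and is wrong for some number of samples if $\gamma>2\beta$. The main ingredient is the analysis of a quadratic matrix recursion that reads the edges one at a time.
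\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The low-degree conjecture \cite{HS17,Hop18,KWB22} predicts that a natural high-dimensional testing problem is computationally hard whenever low-degree polynomials cannot solve it. For a planted law $\Pb$ and a null law $\Qb$, the performance of such polynomials is measured by the low-degree advantage
\begin{equation}\label{eq-def-adv}
\Adv_{\le D}(\Pb;\Qb)=\sup_{\deg f\le D}\frac{\Eb_\Pb[f]}{\sqrt{\Eb_\Qb[f^2]}}\,.
\end{equation}
Reductions between inference tasks often produce tests with constant power and very small type-I error, about which the conjecture says nothing directly. To handle them, Li \cite{Li25} applied the conjecture to an auxiliary problem. We recall this problem together with the model on which we study it.

\begin{defn}[Hidden informative sample, {\cite[Definition~2.5]{Li25}}]\label{def-hidden}
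Given $\Pb,\Qb$ and an integer $M\ge1$, let
\[
\overline\Qb=\Qb^{\otimes M}\,,\qquad \overline\Pb=\frac1M\sum_{i=1}^M\Qb^{\otimes(i-1)}\otimes\Pb\otimes\Qb^{\otimes(M-i)}\,.
\]
\end{defn}

\begin{defn}[Stochastic block model]\label{def-SBM}
For $a,b\in[k]$ let $\omega(a,b)=k\mathbf 1_{\{a=b\}}-1$. A graph with law $\mathcal S(n,\frac\lambda n;k,\epsilon)$ is obtained by drawing $\sigma\in[k]^n$ uniformly and then joining each pair $\{x,y\}$ independently with probability $\frac\lambda n(1+\epsilon\omega(\sigma_x,\sigma_y))$. The Kesten-Stigum (KS) threshold is $\epsilon^2\lambda=1$.
\end{defn}

Lower bounds against tests with small type-I error have been obtained along two routes.
\begin{itemize}
\item By assuming the low-degree conjecture for $(\overline\Pb,\overline\Qb)$, it was shown in \cite[Theorem~2.4]{Li25} that a bounded advantage gives \emph{algorithmic contiguity}: no efficient test has power $\Omega(1)$ and type-I error $o(1)$. This was applied to correlated \ER graphs and correlated block models. With larger $M$, the same argument excludes type-I error $o(\Adv_{\le D}^{-2})$ when the advantage grows moderately \cite[Proposition~1.6]{Li26}.
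\item In \cite[Conjecture~3.2]{DHSS25}, following \cite{MW23}, the latter conclusion is conjectured directly for block models, under the name of the extended low-degree conjecture.
\end{itemize}
The first route is attractive because it appears to need only the standard conjecture. However, it relies on the belief that hiding a sample turns a natural problem into another natural problem. Moreover, both routes have been used for block models only at a constant distance from the KS threshold. This leads to the following questions.

\begin{question}\label{question}
\begin{enumerate}
\item[(1)] If the low-degree conjecture is correct for a canonical pair $(\Pb,\Qb)$, must it be correct for $(\overline\Pb,\overline\Qb)$?
\item[(2)] How close to the KS threshold can the hidden sample argument be used?
\end{enumerate}
\end{question}

Our answers, which are unconditional, are summarized below.

\begin{thm}[Informal]\label{thm-informal}
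Let $\Pb=\mathcal S(n,\frac\lambda n;k,\epsilon)$ and $\Qb=\mathcal G(n,\frac\lambda n)$, where $k\ge2$ is fixed and $\lambda$ is a sufficiently large constant.
\begin{enumerate}
\item[(1)] Suppose $\epsilon^2\lambda=1$. For every $\beta<\frac16$ there is a polynomially bounded $M$ such that $\Adv_{\le n^\beta}(\overline\Pb;\overline\Qb)=1+o(1)$, while a polynomial-time algorithm strongly distinguishes $\overline\Pb$ from $\overline\Qb$.
\item[(2)] Suppose $k=2$ and $\epsilon^2\lambda=1-n^{-\gamma}$ with $0<\gamma<\frac13$. At degree $n^\beta$, the low-degree conjecture for $(\overline\Pb,\overline\Qb)$ is true for every $M$ if $\gamma<2\beta$, and is false for some $M$ if $\gamma>2\beta$.
\end{enumerate}
\end{thm}

\begin{remark}
In Item~(1) the conjecture predicts running time $\exp(n^{\beta-o(1)})$ even for weak detection. The null law is a product measure, the parameters $k,\lambda,\epsilon$ do not depend on $n$, and there is no algebraic structure. The conclusion of \cite[Theorem~2.4]{Li25} fails for $(\overline\Pb,\overline\Qb)$. For the block model alone, the conclusion of \cite[Proposition~1.6]{Li26} and the extended low-degree conjecture both fail (Corollary~\ref{cor-extended}).
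\end{remark}

\begin{remark}
We do not contradict the hardness claims of \cite{Li25,Li26,DHSS25} at a constant distance from the threshold. Our example tolerates resampling of the entries at a small polynomial rate but not at a constant rate, so it is not a counterexample to the noise-tolerant formulation in \cite{Hop18}. It shows that some slack has to be part of the hypothesis, and Item~(2) finds the amount for two communities: a distance of about $D^{-2}$ from the threshold at degree $D$. Separately, \cite[Conjecture~2.2]{Li25} allows the null law to be perturbed in total variation. Theorem~\ref{thm-informal} makes no use of this clause, and Proposition~\ref{prop-null} shows that the clause cannot be kept.
\end{remark}

\subsection{Key challenges and ideas}

Let $\nu=(k-1)^2$. The heuristic behind Theorem~\ref{thm-informal} has three steps.
\begin{enumerate}
\item[(1)] At the threshold, cycles of length $\ell$ contribute $\nu/(2\ell)$ to the logarithm of the squared advantage. Every dyadic range of lengths is thus equally informative, and $\Adv_{\le D}^2\asymp D^{\nu/2}$.
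\item[(2)] Hiding the sample divides $\Adv_{\le D}^2-1$ by $M$. Taking $M\gg D^{\nu/2}$ erases everything that degree $D$ can see.
\item[(3)] An algorithm that can use cycles of length up to $n^\gamma$ should have type-I error about $n^{-\nu\gamma/4}$. This survives a union bound over $M$ samples when $n^\gamma\gg D^2$.
\end{enumerate}
The difficulty is Step~(3). The analyses of cycle counts and spectral methods at constant degree in \cite{MNS15,BLM18,HS17} involve walks of length $O(\log n)$. For walks of polynomial length, color coding is too slow, and moment computations are dominated by rare dense subgraphs.

We avoid counting walks. We reveal the edges in random order and maintain a symmetric matrix $R$, to which each edge $\{x,y\}$ adds the symmetrized product of the columns $x$ and $y$. Under the null, $R$ is a martingale. Under both laws, its block averages and the block averages of its squared entries approximately solve matrix Riccati equations. We follow these equations until a fraction $n^{-\gamma}$ of the edges remains, for any $\gamma<\frac13$. The test adds up the entries $R_{xy}$ seen just before each edge is revealed. A single edge can change a column of $R$ by an amount comparable to its norm, so the columns need separate estimates.

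\subsection{Comparison to related work}

Several failures of low-degree predictions are known. Those with a product null in \cite{HW21,ZSWB22,BHJK25,Mao26} rely on lattices or error-correcting codes. In particular, the noise-tolerant conjecture for graphs was refuted in quasi-polynomial time at polynomial degree \cite{BHJK25}, and in polynomial time at polylogarithmic degree \cite{Mao26}. Other examples have a non-product null \cite{BHJK25,JV26} or concern estimation on trees \cite{HM24}; see also \cite{CL26} on spectral tests. The coding examples tolerate more noise than ours. Ours has polynomial degree and polynomial running time together, and its only ingredients are the block model and the operation of \cite{Li25}. According to \cite[footnote~4]{DHSS25}, Nagda refuted the original strengthened conjecture of \cite{MW23} using rare events, and the requirement of constant power was added in response. Our test has power $1-o(1)$.

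It is known that a polynomial needs large degree to resolve a small spectral gap; see \cite{KWB22} and the eigenvalue example in \cite{BHJK25}. The exponents in Step~(3) agree with the critical free energy fluctuations of the spherical Gaussian model \cite{JKOP24}. Our recursion is a linearized Kalman update related to the Bethe Hessian \cite{SKZ14}; for recent results on that matrix at a fixed distance above the threshold see \cite{DM26}. It is also an analogue, with jumps, of the resolvent flow along characteristics in \cite{SW19,ABSY21}. We analyze it by the differential equation method \cite{Wor95}.

\subsection{Notation}

Except in Section~\ref{subsec:null}, we write $\Pb=\mathcal S(n,\frac\lambda n;k,\epsilon)$ with $\epsilon>0$, $\Qb=\mathcal G(n,\frac\lambda n)$, $L=\mathrm d\Pb/\mathrm d\Qb$ and $\nu=(k-1)^2$. Implicit constants may depend on all parameters that are fixed as $n\to\infty$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\Fr$ for the Frobenius norm, $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. An event holds with overwhelming probability (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Probabilities include the internal randomness of an algorithm.

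\subsection{Organization of this paper}

Section~\ref{sec:low-deg} computes the low-degree advantage and reduces Item~(1) of Theorem~\ref{thm-informal} to the construction of a test, which is given in Section~\ref{sec:test}. Section~\ref{sec:range} proves Item~(2) and treats perturbations of the null. The recursion is analyzed in the appendix.

\section{Low-degree advantage and hidden informative samples}\label{sec:low-deg}

A test achieves \emph{strong detection} if the sum of its two error probabilities is $o(1)$, and \emph{weak detection} if this sum is $1-\Omega(1)$. The following is the special case of \cite[Conjecture~2.2]{Li25} in which neither law is perturbed. We regard it as a statement that is true or false for each given testing problem and degree $D=D_n$.

\begin{conjecture}[Low-degree conjecture]\label{conj}
If the degree-$D$ advantage is $O(1)$ (respectively, $1+o(1)$), then for some constant $C$ strong (respectively, weak) detection cannot be achieved in time $n^{D/(\log n)^C}$.
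\end{conjecture}

Below, $\lambda_0(k)$ is the constant in Theorem~\ref{thm-test}.

\begin{thm}\label{thm-main}
Fix $k\ge2$, $\lambda\ge\lambda_0(k)$ and $0<a<\nu/12$. Let $\epsilon=\lambda^{-1/2}$ and $M=\lceil n^a\rceil$.
\begin{enumerate}
\item[(1)] We have $\Adv_{\le D}(\overline\Pb;\overline\Qb)=1+o(1)$ if and only if $D=o(n^{2a/\nu})$.
\item[(2)] A randomized algorithm using $O(Mn^3)$ operations on $O(\log n)$-bit numbers achieves strong detection between $\overline\Pb$ and $\overline\Qb$.
\end{enumerate}
\end{thm}

We first find the order of the advantage of a single sample. The upper bound starts from the overlap of two independent labelings, as in \cite{KWB22,BBK+21}.

\begin{proposition}\label{prop-adv}
If $\epsilon^2\lambda=1-\delta$ with $0\le\delta\le\frac12$, and $1\le D\le n^{1/3}$, then
\[
\Adv_{\le D}(\Pb;\Qb)^2\asymp\min\{D,\delta^{-1}\}^{\nu/2}\,.
\]
\end{proposition}
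\begin{proof}
Let $\zeta=\epsilon^2\lambda/(n-\lambda)$. For a set $H$ of edges let $W(H)=\Eb\prod_{\{x,y\}\in H}\omega(\sigma_x,\sigma_y)$. The products of standardized edge indicators form an orthonormal basis under $\Qb$, and the product indexed by $H$ has mean $\zeta^{|H|/2}W(H)$ under $\Pb$. Hence
\[
\Adv_{\le D}(\Pb;\Qb)^2=\sum_{d\le D}(n\zeta)^dc_d\,,\qquad c_d=n^{-d}\sum_{|H|=d}W(H)^2\,.
\]
Here $c_0=1$, and $(n\zeta)^d=(1+o(1))(1-\delta)^d$ for $d\le n^{1/3}$. It therefore suffices to show that $c_d=O(d^{\nu/2-1})$ for $1\le d\le n^{1/3}$, with a matching lower bound once $d$ exceeds a constant.

For the lower bound, keep only the sets $H$ that are vertex-disjoint unions of cycles. If there are $j$ cycles then $W(H)^2=\nu^j$. By the exponential formula,
\[
c_d\ge\frac{n!}{(n-d)!\,n^d}\,[z^d]\exp\Big(\nu\sum_{\ell\ge3}\frac{z^\ell}{2\ell}\Big)=(1-o(1))\,[z^d]\frac{e^{-\nu z/2-\nu z^2/4}}{(1-z)^{\nu/2}}\,.
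\]
The last coefficient is asymptotic to $e^{-3\nu/4}d^{\nu/2-1}/\Gamma(\nu/2)$ as $d\to\infty$.

For the upper bound, write $\omega(a,b)=\langle f_a,f_b\rangle$, where $f_a\in\mathbb R^{k-1}$ has mean zero and identity covariance for uniform $a\in[k]$. Let $\sigma'$ be an independent copy of $\sigma$, and let $Z=n^{-1/2}\sum_xf_{\sigma_x}\otimes f_{\sigma'_x}\in\mathbb R^\nu$. Then $n\|Z\|^2=\sum_{x,y}\omega(\sigma_x,\sigma_y)\omega(\sigma'_x,\sigma'_y)$. In the expectation of the $d$-th power of this sum, every sequence of $d$ ordered pairs contributes a square, and each $H$ arises from $2^dd!$ sequences. Thus $c_d\le\Eb\|Z\|^{2d}/(2^dd!)$.

For a unit vector $\theta$, the variable $\sqrt n\langle Z,\theta\rangle$ is a sum of $n$ independent centered variables of variance one, each bounded by $k$. The Taylor coefficients of $\Eb e^{z\langle Z,\theta\rangle}$ are therefore dominated by those of $e^{z^2/2}F(z)$, where $F(z)=\exp(n\sum_{j\ge3}(kz/\sqrt n)^j/j!)$. Since $[z^{2d-2m}]e^{z^2/2}\le(2d)^m[z^{2d}]e^{z^2/2}$, we get
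\[
\Eb\langle Z,\theta\rangle^{2d}\le(2d-1)!!\,F(\sqrt{2d})=(2d-1)!!\,e^{O(d^{3/2}/\sqrt n)}=O((2d-1)!!)\,.
\]
Averaging over $\theta$ shows that $\Eb\|Z\|^{2d}$ is at most a constant times the same moment of a standard Gaussian vector in $\mathbb R^\nu$, which is $2^d\Gamma(d+\nu/2)/\Gamma(\nu/2)$. This gives $c_d=O(d^{\nu/2-1})$.
\end{proof}

At the threshold the advantage diverges with $D$, so Conjecture~\ref{conj} makes no false prediction about $(\Pb,\Qb)$ itself. We now pass to hidden samples.

\begin{proof}[Proof of Theorem~\ref{thm-main} assuming Theorem~\ref{thm-test}]
The advantage is the norm of the projection of the likelihood ratio onto polynomials of degree at most $D$. For $\overline\Pb$ this projection is $M^{-1}\sum_iL^{\le D}(G_i)$, an average of independent variables of mean one. So, as in \cite[Lemma~2.6]{Li25},
\begin{equation}\label{eq-hidden}
\Adv_{\le D}(\overline\Pb;\overline\Qb)^2=1+\frac{\Adv_{\le D}(\Pb;\Qb)^2-1}{M}\,.
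\end{equation}
Item~(1) follows from Proposition~\ref{prop-adv} and monotonicity in $D$. For Item~(2), choose $\gamma\in(4a/\nu,1/3)$. Run the test of Theorem~\ref{thm-test} on each of the $M$ graphs, and output $1$ if some run does. The type-I error is $M\cdot o(n^{-a})=o(1)$ and the power is $1-o(1)$.
\end{proof}

\begin{cor}\label{cor-extended}
Let $\lambda\ge\lambda_0(k)$, $\epsilon^2\lambda=1$ and $0<\beta<\frac16$. There are $c>0$ and a randomized polynomial-time test $f$ with values in $\{0,1\}$ such that $\Eb_\Pb[f]=1-o(1)$ and, for large $n$,
\[
\frac{\Eb_\Pb[f]}{\sqrt{\Eb_\Qb[f^2]}}\ge n^c\,\Adv_{\le n^\beta}(\Pb;\Qb)\,.
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm-test} with $a\in(\nu\beta/2,\nu/12)$ and $\gamma\in(4a/\nu,1/3)$. The left side is at least $n^{a/2}$, while the advantage is $O(n^{\nu\beta/4})$.
\end{proof}

In \cite[Conjecture~3.2]{DHSS25} the ratio on the left is conjectured to be $O(\Adv_{\le n^\beta})$ for every $[0,1]$-valued $f$ with $\Eb_\Pb[f]=\Omega(1)$ that is computable in time $\exp(n^\beta)$. By Markov's inequality, the random bits of our test can be fixed for each $n$ without affecting the corollary.

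\section{Detection at the Kesten-Stigum threshold}\label{sec:test}

In this section we construct the test used above.

\begin{thm}\label{thm-test}
For every $k\ge2$ there is $\lambda_0(k)$ with the following property. Fix $\lambda\ge\lambda_0(k)$, $0<\gamma<\frac13$ and $0<a<\nu\gamma/4$, and suppose that $1-n^{-\gamma}\le\epsilon^2\lambda\le1$. Then a randomized test $\mathcal A$ using $O(n^3)$ operations on $O(\log n)$-bit numbers satisfies
\[
\Pb(\mathcal A=1)=1-o(1)\quad\mbox{and}\quad\Qb(\mathcal A=1)=o(n^{-a})\,.
\]
\end{thm}

\begin{defn}[The statistic]\label{def-statistic}
Let $u=\lambda^{-1/2}$ and $T=1-n^{-\gamma}$. Give each edge an independent uniform time in $[0,1]$. Start from $S=0$ and $R=I-\frac1n\mathbf 1\mathbf 1^\top$, and go through the edges with time at most $T$ in increasing order of time. At the edge $\{x,y\}$, set
\begin{equation}\label{eq-recursion}
S\leftarrow S+uR_{xy}\quad\mbox{and then}\quad R\leftarrow R+u\big(r_xr_y^\top+r_yr_x^\top\big)\,,
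\end{equation}
where $r_x$ is the $x$-th column of the current matrix $R$. The statistic is the final value of $S$.
\end{defn}

The matrix $R$ stays symmetric and always satisfies $R\mathbf 1=0$. We study $S$ under a class of laws that contains the null law, the planted law given typical labels, and a tilted law needed in Section~\ref{sec:range}.

\begin{defn}\label{def-regular}
Partition $[n]$ into $q$ classes, each of size at least $n/(2q)$. Let $w$ be a symmetric $n\times n$ matrix such that $w_{xy}$ depends only on the classes of $x$ and $y$. Let $\Phi$ be the $n\times q$ matrix whose columns are the indicators of the classes, scaled to unit length, and put
\[
e=\frac{\Phi^\top\mathbf 1}{\sqrt n}\,,\qquad\Lambda=\frac{\Phi^\top w\Phi}{n}\,,\qquad\Theta=\sqrt\lambda\,(I-ee^\top)\Lambda(I-ee^\top)\,.
\]
With $\xi=n^{-1/3}\log n$, we call $w$ \emph{regular} if
\[
\max_{x,y}|w_{xy}-1|\le\tfrac14\,,\qquad\|\Lambda e-e\|\le\xi\,,\qquad\|\Theta\|\le1+\xi\,.
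\]
Under $\Pb_w$, edges are independent and $\{x,y\}$ is present with odds $\lambda w_{xy}/n$, that is, with probability $\lambda w_{xy}/(n+\lambda w_{xy})$.
\end{defn}

\begin{proposition}\label{prop-mgf}
For every $K\ge1$ there is $\lambda_*(K)$ such that the following holds for fixed $\lambda\ge\lambda_*(K)$, $q\ge1$, $0<\gamma<\frac13$ and $c\in\mathbb R$. For large $n$ and every regular $w$ there is an event $\mathcal E$ with $\Pb_w(\mathcal E^c)\le n^{-K}$ and
\[
\Eb_{\Pb_w}\big[e^{cS}\mathbf 1_{\mathcal E}\big]\le n^{c^2\gamma/4+o(1)}\det(I-T\Theta)^{-c/2}\,,
\]
where the $o(1)$ is uniform in $w$.
\end{proposition}

We prove Proposition~\ref{prop-mgf} in Appendix~\ref{sec:supp}, and deduce the theorem from it here.

\begin{proof}[Proof of Theorem~\ref{thm-test}]
Take $K=\nu$ and $\lambda_0(k)=\max\{\lambda_*(\nu),400k^2\}$. Choose $\alpha$ with $\sqrt{a\gamma}<\alpha<(k-1)\gamma/2$, and let $\mathcal A=\mathbf 1_{\{S\ge\alpha\log n\}}$.

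We have $\Qb=\Pb_w$ for $w\equiv n/(n-\lambda)$, which is regular with $q=1$ and $\Theta=0$. Markov's inequality with $c=2\alpha/\gamma$ gives
\[
\Qb(\mathcal A=1)\le n^{-\nu}+n^{-\alpha^2/\gamma+o(1)}=o(n^{-a})\,.
\]

Under $\Pb$, all communities have size $n/k+O(n^{2/3})$ with probability $1-o(1)$. Given such labels, the graph has law $\Pb_w$ with $w_{xy}=1+\epsilon\omega(\sigma_x,\sigma_y)+O(1/n)$. Let $\Pi$ be the projection onto constant vectors in $\mathbb R^k$. Up to errors $O(n^{-1/3})$, we have $ee^\top=\Pi$, $\Lambda=\Pi+\epsilon(I-\Pi)$ and $\Theta=\epsilon\sqrt\lambda(I-\Pi)$. So $w$ is regular and $\det(I-T\Theta)\asymp n^{-(k-1)\gamma}$. Applying Proposition~\ref{prop-mgf} with small $c$ of either sign, we obtain
\begin{equation}\label{eq-LLN}
\frac{S}{\log n}\longrightarrow\frac{(k-1)\gamma}{2}\quad\mbox{in probability under }\Pb\,.
\end{equation}
In particular $\Pb(\mathcal A=1)=1-o(1)$.

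Each edge costs $O(n^2)$ operations. We may output $0$ if there are more than $\lambda n$ edges, which has probability $e^{-\Omega(n)}$ under either law. Section~\ref{subsec:precision} shows that $O(\log n)$ bits of precision suffice.
\end{proof}

\section{Range of validity of the low-degree prediction}\label{sec:range}

\subsection{Distance from the threshold}

For two communities, no test can handle a larger power of $n$ in the number of samples than ours does.

\begin{thm}\label{thm-sharp}
Let $k=2$, fix $\lambda\ge\lambda_0(2)$ and $0<\gamma<\frac13$, and let $\epsilon^2\lambda=1-n^{-\gamma}$.
\begin{enumerate}
\item[(1)] If $M\le n^a$ for a fixed $a<\gamma/4$, then strong detection between $\overline\Pb$ and $\overline\Qb$ is achievable in polynomial time.
\item[(2)] If $M\ge n^a$ for a fixed $a>\gamma/4$, then $\TV(\overline\Pb,\overline\Qb)=o(1)$.
\end{enumerate}
\end{thm}

Item~(2) of Theorem~\ref{thm-informal} is the following consequence.

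\begin{cor}\label{cor-sharp}
In the setting of Theorem~\ref{thm-sharp}, let $D=\lfloor n^\beta\rfloor$ with $\beta>0$. If $\gamma<2\beta$, then both parts of Conjecture~\ref{conj} hold for $(\overline\Pb,\overline\Qb)$ and every sequence $M=M_n$. If $\gamma>2\beta$, then both parts fail for $M=\lfloor n^a\rfloor$ whenever $\beta/2<a<\gamma/4$.
\end{cor}
\begin{proof}
Suppose $\gamma<2\beta$. By Proposition~\ref{prop-adv} and \eqref{eq-hidden}, a bounded advantage forces $M=\Omega(n^{\min\{\beta,\gamma\}/2})$. This exponent exceeds $\gamma/4$, so by Theorem~\ref{thm-sharp}(2) no test achieves weak detection. In the second case the squared advantage is $1+O(n^{\beta/2-a})$, and Theorem~\ref{thm-sharp}(1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Item~(1) follows from Theorem~\ref{thm-test} and a union bound. For Item~(2) we bound the second moment of $L$ weighted by $e^{-S}$. Write $\delta=n^{-\gamma}$ and $\zeta=\epsilon^2\lambda/(n-\lambda)$. Encode labels by $\sigma\in\{\pm1\}^n$, and let $L_\sigma$ be the likelihood ratio given $\sigma$. For two labelings,
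\[
Z_{\sigma,\sigma'}:=\Eb_\Qb[L_\sigma L_{\sigma'}]=\prod_{x<y}(1+\zeta\sigma_x\sigma_y\sigma'_x\sigma'_y)\le e^{\zeta\langle\sigma,\sigma'\rangle^2/2}\,.
\]
The law with density $L_\sigma L_{\sigma'}/Z_{\sigma,\sigma'}$ with respect to $\Qb$ is $\Pb_w$, where
\[
w_{xy}=(1+\epsilon\sigma_x\sigma_y)(1+\epsilon\sigma'_x\sigma'_y)+O(1/n)
\]
and the four classes are given by the values of $(\sigma_x,\sigma'_x)$.

Call $(\sigma,\sigma')$ typical if $\langle\sigma,\mathbf 1\rangle$, $\langle\sigma',\mathbf 1\rangle$ and $\langle\sigma,\sigma'\rangle$ are at most $n^{2/3}$ in absolute value. The classes then have size $n/4+O(n^{2/3})$. Up to errors $O(n^{-1/3})$, the matrix $\Lambda$ has eigenvalues $1,\epsilon,\epsilon,\epsilon^2$, the first with eigenvector $e$. Hence $w$ is regular and $\det(I-T\Theta)\asymp n^{-2\gamma}$. Proposition~\ref{prop-mgf} with $c=-1$ and $K=1$ gives
\begin{equation}\label{eq-tilted}
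\Eb_{\Pb_w}\big[e^{-S}\mathbf 1_{\{S\ge0\}}\big]\le n^{-3\gamma/4+o(1)}+n^{-1}\,.
\end{equation}

For independent uniform labelings we have $\Eb e^{t\langle\sigma,\sigma'\rangle^2/(2n)}\le(1-t)^{-1/2}$ when $0\le t<1$. Since $(1+\delta/2)n\zeta\le1-\delta/3$ for large $n$, both $\Eb Z_{\sigma,\sigma'}$ and $\Eb Z_{\sigma,\sigma'}^{1+\delta/2}$ are $O(n^{\gamma/2})$. Atypical pairs have probability at most $6e^{-n^{1/3}/2}$. By H\"older's inequality they contribute at most $O(n^{\gamma/2})e^{-\Omega(\delta n^{1/3})}=n^{-\omega(1)}$ to $\Eb Z_{\sigma,\sigma'}$. Together with \eqref{eq-tilted}, this yields
\[
\Eb_\Pb\big[Le^{-S}\mathbf 1_{\{S\ge0\}}\big]=\Eb_{\sigma,\sigma'}\Big[Z_{\sigma,\sigma'}\,\Eb_{\Pb_w}\big[e^{-S}\mathbf 1_{\{S\ge0\}}\big]\Big]\le n^{-\gamma/4+o(1)}\,.
\]

Fix $a'\in(\gamma/4,a)$. By \eqref{eq-LLN} and Markov's inequality, $\Pb(L>n^{a'})=o(1)$. So $L'=L\mathbf 1_{\{L\le n^{a'}\}}$ satisfies $\Eb_\Qb[L']=1-o(1)$ and $\Eb_\Qb[(L')^2]\le n^{a'}$. Therefore
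\[
2\TV(\overline\Pb,\overline\Qb)=\Eb_{\overline\Qb}\Big|\frac1M\sum_{i=1}^ML(G_i)-1\Big|\le\sqrt{n^{a'}/M}+2(1-\Eb_\Qb[L'])=o(1)\,.\qedhere
\]
\end{proof}

\subsection{Perturbations of the null}\label{subsec:null}

In \cite[Conjecture~2.2]{Li25} it is enough to bound the advantage against some law within $o(1)$ of the null in total variation. The applications in that paper never change the null, and the clause is absent from \cite{Li26}. We show that it has to be dropped, even far from any threshold. The construction mixes over scales, in a similar spirit to \cite{JV26}.

Fix $s\in(0,1)$. Let $\Pb_p$ be the law of two graphs subsampled independently at rate $s$ from one $\mathcal G(n,p)$, with the second relabeled uniformly at random. Let $\Qb_p$ be the law of two independent $\mathcal G(n,ps)$.

\begin{proposition}\label{prop-null}
If $D\ge1$ and $pD^3=o(1)$, there is a law $\Qb'$ with $\TV(\Qb_p,\Qb')=o(1)$ and $\Adv_{\le D}(\Pb_p;\Qb')=1+o(1)$.
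\end{proposition}
\begin{proof}
Let $\mathbb M=\frac12\int_0^1(\Pb_\theta+\Qb_\theta)\,\mathrm d\theta$, $\eta=pD^3$ and $\Qb'=(1-\eta)\Qb_p+\eta\mathbb M$. If $\deg f\le D$, then $g(\theta)=\Eb_{\Pb_\theta}[f]-\Eb_{\Qb_\theta}[f]$ is a polynomial of degree at most $D$. It satisfies $g(0)=0$ and $\|g\|_{L^2[0,1]}\le2\|f\|_{L^2(\mathbb M)}$. On $[0,1]$, Markov's inequality for polynomials gives $\|g'\|_\infty\le2D^2\|g\|_\infty$, and the Legendre expansion gives $\|g\|_\infty\le(D+1)\|g\|_{L^2[0,1]}$. Thus $|g(p)|\le8\eta\|f\|_{L^2(\mathbb M)}$, and
\[
\Eb_{\Pb_p}[f]\le\|f\|_{L^2(\Qb_p)}+8\eta\|f\|_{L^2(\mathbb M)}\le\big((1-\eta)^{-1/2}+8\sqrt\eta\big)\|f\|_{L^2(\Qb')}\,.\qedhere
\]
\end{proof}

For $p=n^{-1+o(1)}$ we may take $D=\lfloor n^{1/4}\rfloor$, whatever the value of $s$. However, when $s^2$ exceeds Otter's constant, strong detection is achievable in polynomial time \cite{MWXY24}.

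\appendix

\section{Preliminary results in probability and analysis}\label{sec:prelim}

Throughout the appendix, $t\in[0,T]$ denotes time and $s=1-t$. Inside an integral, $s$ refers to the variable of integration.

We use Freedman's inequality \cite{Fre75} in continuous time \cite[Lemma~2.1]{vdG95}. If a martingale $\mathcal M$ starts at $0$, has jumps at most $\rho$ in absolute value, and has predictable quadratic variation at most $v$, then
\begin{equation}\label{eq-freedman}
\Pr\big(\sup\nolimits_t|\mathcal M_t|\ge z\big)\le2\exp\Big(-\frac{z^2}{2(v+\rho z)}\Big)\,.
\end{equation}

\begin{lemma}\label{lem-martingale}
Let $\rho(t)=c_ns^{-\beta}$, where $c_n>0$ and $\beta\ge1$ is fixed. Suppose that a martingale $\mathcal M$ starts at $0$, that a jump at time $t$ is at most $\rho(t)$ in absolute value, and that its predictable quadratic variation grows at rate at most $\rho(t)^2/s$. Then w.o.p.\ $|\mathcal M_t|\le\rho(t)\log^2n$ for all $t\le T$.
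\end{lemma}
\begin{proof}
The predictable quadratic variation at time $t$ is at most $\rho(t)^2$. Apply \eqref{eq-freedman} up to the end of each of the $O(\log n)$ intervals on which $s$ halves. On each of them $\rho$ varies by a factor at most $2^\beta$.
\end{proof}

\begin{lemma}\label{lem-gronwall}
Fix $\beta>0$ and put $\beta'=\beta+1/\log n$. Let $f\ge0$ be bounded and measurable on $[0,t_0]$, where $t_0\le T$, and suppose $f(t)\le c_ns^{-\beta}+\beta'\int_0^tf/s$ there. Then $f(t)=O(c_ns^{-\beta}\log n)$ on $[0,t_0]$.
\end{lemma}
\begin{proof}
Gr\"onwall's inequality gives $f(t)\le c_ns^{-\beta}+\beta'c_n\int_s^1z^{-\beta-1}(z/s)^{\beta'}\mathrm dz$. Since $s\ge1/n$, we have $(z/s)^{\beta'}\le3(z/s)^\beta$.
\end{proof}

\begin{lemma}\label{lem-power}
For an integer $p\ge2$ and vectors $r,h$, the difference $\|r+h\|^{2p}-\|r\|^{2p}$ is at most each of
\begin{align}
&p\|r\|^{2p-2}\big(2\langle r,h\rangle+\|h\|^2\big)+C_p\big(\|r\|^{2p-4}\langle r,h\rangle^2+\|r\|^{2p-4}\|h\|^4+\|h\|^{2p}\big)\,,\label{eq-power-1}\\
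&2p\|r\|^{2p-2}\langle r,h\rangle+C_p\big(\|r\|^{2p-2}\|h\|^2+\|h\|^{2p}\big)\,.\label{eq-power-2}
\end{align}
\end{lemma}
\begin{proof}
Expand $(\|r\|^2+J)^p$ with $J=2\langle r,h\rangle+\|h\|^2$. The terms of order at least two in $J$ are $O_p(\|r\|^{2p-4}J^2)$ if $\|h\|\le\|r\|$, and $O_p(\|h\|^{2p})$ otherwise. Both bounds follow.
\end{proof}

\section{Supplementary proofs}\label{sec:supp}

This appendix proves Proposition~\ref{prop-mgf}. All estimates are uniform over regular $w$.

\subsection{Setup}

Let each ordered pair $(x,y)\in[n]^2$, including $x=y$, arrive according to an independent Poisson process of rate $\lambda w_{xy}/(2n)$ on $[0,1]$. Apply \eqref{eq-recursion} at each arrival up to time $T$. With probability $\Omega(1)$ there is no loop and no unordered pair arrives twice. Conditioned on this event, the edges and their times are distributed exactly as under $\Pb_w$. It therefore suffices to prove Proposition~\ref{prop-mgf} in the Poisson model, with failure probability $O(n^{-K-1})$.

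Write $\Delta=u(r_xr_y^\top+r_yr_x^\top)$. For a function $f$ of $R$, write $\nabla f=f(R+\Delta)-f(R)$. For a function $g$ of $(x,y)$, let
\[
\Dc[g]=\frac{\lambda}{2n}\sum_{x,y}w_{xy}\,g(x,y)\,.
\]
Then $f$ has drift $\Dc[\nabla f]$. Its \emph{martingale part} $f(t)-f(0)-\int_0^t\Dc[\nabla f]$ has predictable quadratic variation growing at rate $\Dc[(\nabla f)^2]$. We follow the quantities
\[
\chi_i=\|r_i\|^2\,,\quad V=R\Phi\,,\quad b=\|V\|_\Fr^2\,,\quad X=\Phi^\top(R\circ R)\Phi\,,\quad Y=\Phi^\top R\Phi+ee^\top\,,
\]
and we write $V_i$ for the $i$-th row of $V$. Since $w=n\Phi\Lambda\Phi^\top$, $Ve=0$ and $\Theta e=0$, we have
\begin{equation}\label{eq-first-order}
\Dc[\Delta]=V\Theta V^\top\,,\qquad\Dc[\nabla V]=V\Theta Y\,,\qquad\Dc[\nabla Y]=Y\Theta Y\,.
\end{equation}
For symmetric matrices $F,F'$, put $H=RFR$ and $H'=RF'R$. Then $\tr(F\Delta F'\Delta)=u^2(H_{xx}H'_{yy}+H_{yy}H'_{xx}+2H_{xy}H'_{xy})$. As $\lambda u^2=1$, this gives
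\begin{equation}\label{eq-second-order}
\Dc[\tr(F\Delta F'\Delta)]=\frac1n\sum_{x,y}w_{xy}H_{xx}H'_{yy}+O\Big(\frac{\|H\|_\Fr\|H'\|_\Fr}{n}\Big)\,.
\end{equation}

Let
\[
\kappa=\kappa(t)=\frac1{ns^3}\in[n^{-1},n^{3\gamma-1}]\,,\qquad N=n^\eta\,,
\]
where the constant $\eta>0$ is chosen below. Let $d(i,j)$ be the distance in the graph formed by the arrivals so far. Put $m_{ij}=\max\{2^{-d(i,j)},n^{-1/20}\}$, which is nondecreasing in time. Let $\tau$ be the infimum of the times at which one of the following conditions fails, with $\tau=T$ if none does.
\begin{enumerate}
\item[(a)] All degrees are at most $\log^2n$, and $|R_{ij}|\le2m_{ij}$ for all $i,j$.
\item[(b)] $\chi_i\le N/s$ and $\|V_i\|^2\le N^3\kappa$ for all $i$.
\item[(c)] $\|X-(I-t\Lambda)^{-1}\|$ and $\|Y-(I-t\Theta)^{-1}\|$ are at most $N\kappa^{1/3}/s$.
\item[(d)] $b\le Ns^{-3}$, $|\tr R^3|\le N^4ns^{-3}$ and $\tr R^4\le N^9ns^{-5}$.
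\end{enumerate}
All of them hold at time $0$, when $X=I+O(1/n)$, $Y=I$ and $\|V_i\|^2=O(1/n)$.

We write $f\prec g$ if $|f|=O(N^{C}g)$ for an absolute constant $C$. Only finitely many such exponents $C$ occur below. We fix $\eta=\eta(\gamma)$ so small that $N^{C+1}\le\kappa^{-1/50}$ for each of them. In particular, a quantity that is $\prec\kappa^{1/4}$ is $O(1/N)$.

\begin{lemma}\label{lem-consequences}
For $t<\tau$ the following hold.
\begin{enumerate}
\item[(1)] The numbers $\frac1n\sum_y\chi_y$ and $\frac1n\sum_yw_{xy}\chi_y$, for every $x$, equal $(1+O(N\kappa^{1/3}))/s$. Also $\|X\|$ and $\|Y\|$ are at most $(1+O(N\kappa^{1/3}))/s$.
\item[(2)] $\|R\|\le(\tr R^4)^{1/4}\prec\kappa^{-1/4}s^{-2}$, $\ \frac1n\|R^2\|_\Fr\prec\kappa^{1/2}/s$, $\ b\le Nn\kappa$ and $\|\Delta\|_\Fr\le2N/s$.
\item[(3)] $\sum_xR_{ix}^4\le g(t)(\chi_i+1/s)$ for all $i$, where $0\le g\le4$ is deterministic and $\int_0^T\sqrt g/s=o(\log n)$.
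\end{enumerate}
\end{lemma}
\begin{proof}
Regularity gives $\|\Lambda-ee^\top\|\le\frac14$ and $\|(\Lambda-ee^\top)e\|\le\xi$. Hence
\begin{equation}\label{eq-spectrum}
\Lambda\mbox{ has one eigenvalue }1+O(\xi)\,,\mbox{ and all its other eigenvalues lie in }[-\tfrac13,\tfrac13]\,.
\end{equation}
Note that $\xi/s=\kappa^{1/3}\log n$. Both inverses in (c) have norm at most $(1+O(\xi/s))/s$, and $(I-t\Lambda)^{-1}e=e/s+O(\xi/s^2)$. The vector $\chi=(\chi_i)$ equals $\sqrt n(R\circ R)\Phi e$, so
\[
\tfrac1n\mathbf 1^\top\chi=e^\top Xe\,,\qquad\tfrac1nw\chi=\sqrt n\,\Phi\Lambda Xe\,.
\]
The rows of $\sqrt n\,\Phi$ have bounded norm and $\sqrt n\,\Phi e=\mathbf 1$, so Item~(1) follows from (c). Item~(2) follows from (b), (d) and $n=\kappa^{-1}s^{-3}$.

For Item~(3), let $\ell=\lceil\log\log n\rceil$. By (a), all entries of $R$ are at most $2$ in absolute value. At most $2(\log n)^{2\ell}$ vertices $x$ lie within distance $\ell$ of $i$, and all other $x$ have $R_{ix}^2\le4^{1-\ell}$. We may thus take $g=\min\{4,\,4^{1-\ell}+32(\log n)^{2\ell}s\}$. The range $s\ge(\log n)^{-4\ell}$ contributes $O((\log\log n)^2)$ to the integral, and $g=o(1)$ on the rest.
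\end{proof}

\subsection{Control of the recursion}

\begin{lemma}\label{lem-bootstrap}
Let $J=\lceil\frac52(K+3)\rceil$ and $\lambda_*(K)=(32J)^2$. If $\lambda\ge\lambda_*(K)$, then $\Pr(\tau<T)=O(n^{-K-1})$.
\end{lemma}
\begin{proof}
We stop all processes at $\tau$, so drifts and jumps can be estimated using (a)--(d) and Lemma~\ref{lem-consequences}. We show that, outside an event of probability $O(n^{-K-1})$, all four conditions hold with strict inequality on the closed interval $[0,\tau]$. Right continuity then forces $\tau=T$.

\medskip\noindent\textbf{Step 1: condition (a).}
The number of arrivals at a vertex is Poisson with bounded mean, so the degree bound holds strictly w.o.p. Fix $i,j$. The jump of $R_{ij}$ is $\Delta_{ij}=u(R_{ix}R_{jy}+R_{iy}R_{jx})$. We have $\Dc[\Delta_{ij}]=V_i\Theta V_j^\top\prec\kappa$ and $\Dc[\Delta_{ij}^2]=O(\chi_i\chi_j/n)\prec1/(ns^2)$. Since $s\ge n^{-1/3}$,
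\[
\int_0^\tau|\Dc[\Delta_{ij}]|\le n^{-0.3}\,,\qquad\int_0^\tau\Dc[\Delta_{ij}^2]\le n^{-0.6}\,.
\]
Call a jump large if $|\Delta_{ij}|>n^{-0.1}$. The total intensity of large jumps is at most $n^{-0.4}$. So there are at least $J$ of them with probability at most $n^{-0.4J}\le n^{-K-3}$. The sum of the other jumps has compensator at most $n^{-0.3}+n^{-0.5}$ in absolute value. By \eqref{eq-freedman}, this sum w.o.p.\ stays below $n^{-0.09}$ in absolute value.

Just after the arrival of $(x,y)$ we have $d(i,j)\le d(i,x)+1+d(y,j)$, and thus $m_{ix}m_{jy}\le2m_{ij}$. The same holds with $x$ and $y$ exchanged. So every jump of $R_{ij}$ up to time $t$ is at most $16u\,m_{ij}(t)$ in absolute value. Since $|R_{ij}(0)|\le m_{ij}$ and $16uJ\le\frac12$, we conclude that
\[
|R_{ij}|\le\tfrac32m_{ij}+n^{-0.09}<2m_{ij}\,.
\]
A union bound over $i,j$ completes this step.

\medskip\noindent\textbf{Step 2: condition (b).}
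Fix an integer $p\ge2$ with $p>(K+3)/\eta$, and let $\mu_l=\frac1n\sum_i\chi_i^l$. The column $r_i$ jumps by $h=u(R_{ix}r_y+R_{iy}r_x)$. By \eqref{eq-first-order},
\[
\Dc[\langle r_i,h\rangle]=r_i^\top V\Theta V_i^\top\prec\kappa^{1/2}s^{-2}\,.
\]
Apply \eqref{eq-second-order} with $H=r_ir_i^\top$ and $H'=R^2$. With Lemma~\ref{lem-consequences} it gives $\Dc[\|h\|^2]-\chi_i/s\prec\kappa^{1/3}s^{-2}$. Hence $\Dc[\nabla\chi_i]=\chi_i/s+O(N^{-1}s^{-2})$. In addition, for fixed $l\ge2$,
\[
\Dc[\langle r_i,h\rangle^2]=O\Big(\frac{\chi_i^2\|R\|^2}{n}\Big)=O\Big(\frac{\chi_i^2}{Ns}\Big)\,,\qquad\Dc[\|h\|^{2l}]=O\Big(\mu_l\sum_xR_{ix}^{2l}\Big)=O\big(g\,(\chi_i+s^{-1})\mu_l\big)\,.
\]
We insert these bounds in \eqref{eq-power-1} and average over $i$. We have $\mu_1\asymp1/s$. Log-convexity of moments gives $\mu_{p-1}\mu_1\le\mu_p$, $\mu_{p-2}\mu_2\le\mu_p$ and $\mu_{p-1}\mu_2\le\mu_p\mu_1$. Therefore
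\begin{equation}\label{eq-row-moment}
\Dc[\nabla\mu_p]\le\big(p+O(g)+o(1)\big)\mu_p/s\,.
\end{equation}

The row $V_i$ jumps by $h=u(R_{ix}V_y+R_{iy}V_x)$. Let $W=\frac1n\sum_i\|V_i\|^{2p}$. Then
\[
\Dc[h]=V_i\Theta Y\,,\quad\Dc[\|h\|^2]=O(\chi_ib/n)=O(N^2\kappa/s)\,,\quad\Dc[\|h\|^{2p}]=O\big(g\,(\chi_i+s^{-1})W\big)\,.
\]
By Young's inequality, any constant multiple of $\|V_i\|^{2p-2}N^2\kappa$ is at most $p\|V_i\|^{2p}+O((N^2\kappa)^p)$. So \eqref{eq-power-2} gives
\begin{equation}\label{eq-V-moment}
\Dc[\nabla W]\le\big(3p+O(g)+o(1)\big)W/s+O\big((N^2\kappa)^p/s\big)\,.
\end{equation}

Let $U$ be either $s^p\mu_p$ or $(N^2\kappa)^{-p}W+\log n$. Since $\mathrm d\kappa/\mathrm dt=3\kappa/s$, the bounds \eqref{eq-row-moment} and \eqref{eq-V-moment} show that $U$ has drift at most $(O(g)+o(1))U/s$. The integral of $(O(g)+o(1))/s$ over $[0,T]$ is $o(\log n)$, and $U(0)=O(\log n)$. By the maximal inequality for nonnegative supermartingales, $U\le n^{K+2}$ on $[0,\tau]$ with probability at least $1-n^{-K-1}$. When this holds for both choices of $U$, all the numbers $s\chi_i$ and $\|V_i\|^2/(N^2\kappa)$ are at most $n^{(K+3)/p}<N$.

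\medskip\noindent\textbf{Step 3: condition (c).}
We have $\|\nabla Y\|\le2\|V_x\|\|V_y\|\prec\kappa$ and $\Dc[\|\nabla Y\|^2]=O(b^2/n)\prec\kappa s^{-3}$. The drift of $Y$ is exactly $Y\Theta Y$.

For $i\in[q]$, let $F_i$ be the diagonal matrix with the $i$-th column of $\Phi$ on its diagonal. Then $\|F_i\|=O(n^{-1/2})$, $X_{ij}=\tr(F_iRF_jR)$, and
\[
\nabla X_{ij}=2\tr(F_iRF_j\Delta)+\tr(F_i\Delta F_j\Delta)\,.
\]
The first term is $O(\|R\|\|\Delta\|_\Fr/n)\prec\kappa^{3/4}$, because $\Delta$ has rank at most two. By \eqref{eq-first-order} its drift is $O(\|R\|b/n)\prec\kappa^{3/4}s^{-2}$. It equals $2u(G_{xy}+G_{yx})$ with $G=RF_iRF_jR$. By H\"older's inequality for Schatten norms, applying $\Dc$ to its square gives
\[
O(\|G\|_\Fr^2/n)=O(\tr R^6/n^3)\prec\kappa^{3/2}s^{-3}\,.
\]
The second term is $O(\|\Delta\|_\Fr^2/n)\prec\kappa s$, so applying $\Dc$ to its square gives $\prec n\kappa^2s^2=\kappa/s$. The diagonal of $RF_iR$ is the $i$-th column of $(R\circ R)\Phi$. Hence, by \eqref{eq-second-order}, the drift of the second term is $(X\Lambda X)_{ij}$ up to an error $O(\tr R^4/n^2)\prec\kappa s^{-2}$.

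Let $(Z,\Gamma)$ be $(X,\Lambda)$ or $(Y,\Theta)$. Lemma~\ref{lem-martingale} applies to each entry of $Z$ with $\rho\prec\kappa^{1/2}/s$, and the errors in the drift integrate to $\prec\kappa^{3/4}/s$. So w.o.p., for all $t\le\tau$,
\[
\Big\|Z(t)-I-\int_0^tZ\Gamma Z\Big\|\le\kappa^{1/3}/s=n^{-1/3}s^{-2}\,.
\]
The matrix $\overline Z=(I-t\Gamma)^{-1}$ solves this equation with no error. By Lemma~\ref{lem-consequences}(1) and $\|\Gamma\|\le1+O(\xi)$, we have $\|Z\Gamma Z-\overline Z\Gamma\overline Z\|\le(2+O(1/N))\|Z-\overline Z\|/s$. Lemma~\ref{lem-gronwall} with $\beta=2$ gives $\|Z-\overline Z\|=O(\kappa^{1/3}s^{-1}\log n)$. This proves (c) with strict inequality.

\medskip\noindent\textbf{Step 4: the bound on $b$.}
We have
\[
\nabla b=2u\big(\langle(RV)_x,V_y\rangle+\langle(RV)_y,V_x\rangle\big)+\|\Delta\Phi\|_\Fr^2\,.
\]
The first term has drift $2\tr(V^\top V\Theta Y)\le(2+O(1/N))b/s$. By \eqref{eq-second-order} with $H=VV^\top$ and $H'=R^2$, the second has drift $(1+O(1/N))b/s$. Since $\|\Delta\Phi\|_\Fr^2\prec\kappa/s$ and $\|(RV)_x\|^2\le\chi_xb$, we also have
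\[
\nabla b\prec\kappa^{1/2}s^{-2}\,,\qquad\Dc[(\nabla b)^2]\prec\|R\|^2b^2/n+n\kappa^2s^{-2}\prec\kappa^{1/2}s^{-7}\,.
\]
Lemma~\ref{lem-martingale} applies with $\rho\prec\kappa^{1/4}s^{-3}$. So w.o.p.\ $b(t)\le O(s^{-3})+(3+O(1/N))\int_0^tb/s$ for all $t\le\tau$. Lemma~\ref{lem-gronwall} gives $b=O(s^{-3}\log n)$, which is less than $Ns^{-3}$.

\medskip\noindent\textbf{Step 5: the traces.}
For $l\in\{3,4\}$ let $a_l=ns^{3-2l}$. Write $\nabla\tr R^l=l\tr(R^{l-1}\Delta)+E_l$, where
\[
E_3=3\tr(R\Delta^2)+\tr\Delta^3\,,\qquad E_4=4\tr(R^2\Delta^2)+2\tr(R\Delta R\Delta)+4\tr(R\Delta^3)+\tr\Delta^4\,.
\]
The linear term equals $2lu(R^{l+1})_{xy}$. Its size is $\prec\|R\|^{l-1}/s\prec\kappa^{1/4}a_l$, and its drift is $O(\|R\|^{l-1}b)\prec\kappa^{1/4}a_l/s$. Applying $\Dc$ to its square gives $O(\tr R^{2l+2}/n)\prec\kappa^{1/2}a_l^2/s$.

For the terms quadratic in $\Delta$ we use \eqref{eq-second-order}, whose error is here $O(\|R\|^{l-2}\tr R^4/n)\prec\kappa^{1/2}a_l/s$. We also use
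\begin{equation}\label{eq-diagonal}
\Big(\sum_x|(R^3)_{xx}|\Big)^2\le\tr R^2\cdot\tr R^4=(1+o(1))\frac ns\tr R^4\prec a_3^2\,.
\end{equation}
For $l=3$, Lemma~\ref{lem-consequences}(1) and \eqref{eq-diagonal} give $\Dc[\tr(R\Delta^2)]=\tr R^3/s+o(a_3/s)$. Since $\Dc[\|\Delta\|_\Fr^3]=O(N^3a_3)$, we get
\begin{equation}\label{eq-drift-3}
\Dc[\nabla\tr R^3]=3\tr R^3/s+O(N^3a_3/s)\,.
\end{equation}
For $l=4$, in the same way $\Dc[\tr(R^2\Delta^2)]=(1+o(1))\tr R^4/s+o(a_4/s)$. Using $|w_{xy}-1|\le\frac14$, (d) and \eqref{eq-diagonal},
\[
\Dc[\tr(R\Delta R\Delta)]\le\frac{(\tr R^3)^2}{n}+\frac1{4n}\Big(\sum_x|(R^3)_{xx}|\Big)^2+o\Big(\frac{a_4}{s}\Big)\le\Big(\frac14+o(1)\Big)\frac{\tr R^4}{s}+\frac{2N^8a_4}{s}\,.
\]
Moreover $4|\tr(R\Delta^3)|\le\frac14\tr(R^2\Delta^2)+16\|\Delta\|_\Fr^4$ and $\Dc[\|\Delta\|_\Fr^4]=O(N^4a_4)$. The total coefficient of $\tr R^4/s$ is $4+\frac12+\frac14+o(1)<5$, so
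\begin{equation}\label{eq-drift-4}
\Dc[\nabla\tr R^4]\le5\tr R^4/s+O(N^8a_4/s)\,.
\end{equation}

It remains to bound the fluctuations due to $E_l$. We have $E_3\prec\kappa^{-1/4}s^{-4}=\kappa^{3/4}s^2a_3$, and hence $\Dc[E_3^2]\prec\kappa^{1/2}a_3^2$. Also $E_4=O(\tr(R^2\Delta^2)+\|\Delta\|_\Fr^4)$. This gives $E_4\prec\kappa^{1/2}a_4$ and $\Dc[|E_4|]\prec a_4/s$, and hence $\Dc[E_4^2]\prec\kappa^{1/2}a_4^2/s$.

Thus Lemma~\ref{lem-martingale} applies with $\rho\prec\kappa^{1/4}a_l$, and w.o.p.\ the martingale part of $\tr R^l$ stays below $a_l$ in absolute value. Integrate \eqref{eq-drift-3} and \eqref{eq-drift-4}, and apply Lemma~\ref{lem-gronwall} with $\beta=3$ and $\beta=5$. We obtain $|\tr R^3|=O(N^3a_3\log n)$ and $\tr R^4=O(N^8a_4\log n)$. Together with Step~4, this proves (d) with strict inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-mgf}}

Let $\mathcal E=\{\tau=T\}$, which has the required probability by Lemma~\ref{lem-bootstrap}. Let $\psi=\Dc[e^{cuR_{xy}}-1]$. The process $\exp(cS_t-\int_0^t\psi)$, stopped at $\tau$, is a nonnegative local martingale started at $1$. Therefore
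\begin{equation}\label{eq-exp-martingale}
\Eb\Big[\exp\Big(cS-\int_0^T\psi\Big)\mathbf 1_{\mathcal E}\Big]\le1\,.
\end{equation}
Directly from the definitions, $\Dc[uR_{xy}]=\frac12\tr(\Theta Y)$ and $\Dc[u^2R_{xy}^2]=\frac12\tr(\Lambda X)$. Before $\tau$ the entries of $R$ are bounded, and by Cauchy-Schwarz and Lemma~\ref{lem-consequences} we have $\frac1n\sum_{x,y}|R_{xy}|^3=O(\sqrt g/s)$. Taylor's formula gives
\[
\psi=\frac c2\tr(\Theta Y)+\frac{c^2}4\tr(\Lambda X)+O(\sqrt g/s)\,.
\]
On $\mathcal E$ we may replace $X$ and $Y$ by the inverses in (c), at a cost of $O(\int_0^TN\kappa^{1/3}/s)=o(1)$ in the integral. Since $\int_0^T\tr(\Gamma(I-t\Gamma)^{-1})\,\mathrm dt=-\log\det(I-T\Gamma)$, we obtain, with a deterministic bound on the error,
\[
\int_0^T\psi=-\frac c2\log\det(I-T\Theta)-\frac{c^2}4\log\det(I-T\Lambda)+o(\log n)\,.
\]
By \eqref{eq-spectrum}, $\det(I-T\Lambda)\asymp n^{-\gamma}$. Substituting in \eqref{eq-exp-martingale} completes the proof.\qed

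\subsection{Finite precision}\label{subsec:precision}

At the start and after each update, round the off-diagonal entries of $R$ symmetrically to $O(\log n)$ binary digits, with error at most $n^{-100}$. Then reset the diagonal so that $R\mathbf 1=0$ exactly. Output $0$ if an entry ever exceeds $2$ in absolute value, which does not happen when (a) holds.

The proof above applies to the rounded process itself. Symmetry and $R\mathbf 1=0$ are preserved, so \eqref{eq-first-order} and \eqref{eq-second-order} still describe the update before rounding. Rounding then changes each entry by at most $n^{-99}$. Up to time $\tau$ the entries are bounded. So each of $R_{ij}$, $X$, $Y$, $b$, $\tr R^3$ and $\tr R^4$ changes by an additional $O(n^{-90})$, and each process $U$ in Step~2 changes by an additional $O(n^{-90}(1+U))$. Arrivals occur at total rate $O(n)$, so these changes are absorbed by the error terms already present in every bound on a jump, a drift or a quadratic variation. Rounding the increments of $S$ changes it by $o(1)$ in total.

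\end{document}
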